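# A short proof of Zítko's convergence conditions for restarted GMRES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A$ be a non-singular real or complex matrix of finite order, and let exact arithmetic be used. Zítko proved that GMRES($s$) converges if the equations $z^HA^jz=0$, $j=1,\dots,s$, have no common solution on the unit sphere. This paper gives a proof of a few lines: a shortest vector in the closure of the set of residuals solves these equations, and so it is zero. No contraction factor, Gram matrix, worst-case residual function or assumption on the dimension of the Krylov subspaces is needed. Zítko's estimate of the rate is then recovered separately, with a constant that is never larger than his. The last section describes the accumulation points of the residuals when the condition fails.

KEY WORDS: restarted GMRES; convergence; stagnation

## 1. INTRODUCTION

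Consider the linear system

$$Ax=b \tag{1.1}$$

with a non-singular matrix $A\in\mathbb F^{n\times n}$ and $b\in\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Given $x_0$ and $r_0=b-Ax_0$, the GMRES method of Saad and Schultz [1] minimizes the residual norm over $x_0+\mathcal K_s(A,r_0)$, where $\mathcal K_s(A,r_0)=\operatorname{span}\{r_0,Ar_0,\dots,A^{s-1}r_0\}$. The method GMRES($s$) repeats this cycle from the latest approximation. Its residual norms cannot increase, but they need not tend to zero.

Elman [2] proved convergence for real matrices with a positive definite symmetric part, by comparing GMRES with a step along $Ar_0$. The same comparison works along $q(A)r_0$, where $q$ is a fixed polynomial of degree at most $s$ such that $q(0)=0$ and $q(A)$ has a definite symmetric part; see Grcar [3] and Simoncini and Szyld [4].

The main theorem of Zítko [5, Theorem 2.1] requires only that the system

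$$z^HA^jz=0,\qquad j=1,\dots,s \tag{1.2}$$

have no solution on the unit sphere $S_n$. These equations are also known as the stagnation system [6]. Zítko assumes that the Krylov matrix has full column rank and expresses the new residual by means of the inverse Gram matrix. Eigenvalue and trace estimates then give $\|r_s\|^2\le q_s\|r_0\|^2$, where

$$q_s=1-\min_{z\in S_n}\sum_{j=1}^s|z^HA^jz|^2\Big/\sum_{j=1}^s\|A^j\|^2 \tag{1.3}$$

and compactness gives $q_s<1$. Extensions to augmented GMRES are in Reference [7].

The shortest earlier route known to us goes through the worst-case factor

$$\Psi_s(A)=\max_{v\in S_n}\ \min_{u\in\mathcal K_s(A,v)}\|v-Au\| \tag{1.4}$$

studied by Joubert [8] and by Faber, Joubert, Knill and Manteuffel [9]. The inner minimum is continuous in $v$ [9, Proposition 2.2], and $\Psi_s(A)=1$ exactly when (1.2) has a solution in $S_n$ [9, Theorem 2.7]; see also the account in Reference [10]. Scaling and iterating the bound gives convergence. Reference [9] also contains matrices for which GMRES($s$) always converges although $\|p(A)\|\ge1$ for every polynomial $p$ of degree at most $s$ with $p(0)=1$. Hence a comparison with one fixed polynomial cannot prove the whole theorem.

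Each of these proofs first establishes a contraction factor that is valid for all starting vectors. We show that this step can be omitted: it suffices to examine a single limiting vector. The underlying principle, that a descent method cannot accumulate at a point from which further descent is possible, is classical in optimization; see Zangwill [11] and Polak [12]. The comparison with a step along one direction is Elman's. Our contribution is the resulting proof of Zítko's theorem, which we have not seen elsewhere.

Section 2 contains this proof. In Section 3 we recover the estimate with the constant (1.3) and compare the arguments. Section 4 treats matrices for which (1.2) has non-zero solutions. No result quoted above is used in the proofs.

The following notation is used.

| | |
|---|---|
| $z^H$ | the conjugate transpose of $z$, |
| $\lVert\cdot\rVert$ | the Euclidean vector norm and the induced matrix norm, |
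| $S_n$ | the unit sphere in $\mathbb F^n$, |
| $s,m$ | positive integers. |

Arithmetic is exact throughout. The Krylov subspaces may have any dimension.

## 2. NEW PROOF OF THE CONVERGENCE THEOREM

We write the method so that only the ends of the cycles are indexed.

**Algorithm 2.1. GMRES($m$)**

> choose $x^{(0)}\in\mathbb F^n$;
> **for** $i=0,1,2,\dots$ **do**
> &emsp; $v_i:=b-Ax^{(i)}$;
> &emsp; find $u_i\in\mathcal K_m(A,v_i)$ minimizing $\|v_i-Au\|$;
> &emsp; $x^{(i+1)}:=x^{(i)}+u_i$;
> **end do**

The method is called *convergent* if $v_i\to0$, that is $x^{(i)}\to A^{-1}b$, for all $b,x^{(0)}\in\mathbb F^n$.

We have $v_{i+1}=v_i-Au_i$, and $u=tA^{j-1}v_i$ is admissible in the minimization. Therefore

$$\|v_{i+1}\|\le\|v_i-tA^jv_i\|\qquad\text{for all } t\in\mathbb F,\quad j=1,\dots,m \tag{2.1}$$

This is the only property of GMRES that the proof uses. Taking $t=0$ shows that the norms $\|v_i\|$ do not increase.

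**Theorem 2.1** (Zítko [5]). *Let $A\in\mathbb F^{n\times n}$ be non-singular, and suppose that one of the following holds.*

(i) *For some $j\le s$ we have $\min_{z\in S_n}|z^HA^jz|>0$.*

(ii) *For some $j\le s$, each $z\in S_n$ with $z^HA^jz=0$ satisfies $z^HA^lz\ne0$ for some $l\le s$, which may depend on $z$.*

(iii) *No $z\in S_n$ solves (1.2).*

*Here $j$ and $l$ are positive integers. Then* GMRES($m$) *is convergent for every $m\ge s$, and under* (i) *for every $m\ge j$.*

*Proof*

Condition (ii) implies (iii), and (i) implies (iii) with $j$ in place of $s$. So assume (iii) and let $m\ge s$.

Let $z$ be a shortest vector in the closure of the bounded set $\{v_0,v_1,\dots\}$. Fix $j\le s$ and $t\in\mathbb F$. By (2.1),

$$\|z\|\le\|v_{i+1}\|\le\|v_i-tA^jv_i\|\qquad\text{for every } i$$

Since $z$ can be approximated arbitrarily well by vectors $v_i$, it follows that

$$\|z\|\le\|z-tA^jz\| \tag{2.2}$$

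Thus no multiple of $A^jz$ shortens $z$, which means that $z^HA^jz=0$. This holds for all $j\le s$, so $z=0$ by (iii). The non-increasing sequence $\|v_i\|$ therefore has infimum zero, and $v_i\to0$. ∎

*Remark 1*

The step from (2.2) to orthogonality is the elementary identity

$$\|z-tw\|^2=\|z\|^2-\frac{|z^Hw|^2}{\|w\|^2}\qquad\text{for } w\ne0,\quad t=\frac{w^Hz}{\|w\|^2} \tag{2.3}$$

applied with $w=A^jz$. If $w=0$, there is nothing to prove.

*Remark 2*

For real data, minimization over $\mathbb C$ and over $\mathbb R$ gives the same iterates, because $\|v-A(u'+\mathbf iu'')\|^2=\|v-Au'\|^2+\|Au''\|^2$ for real $v,u',u''$. Hence the case $\mathbb F=\mathbb R$ is the real version (iii′) in Reference [5], where only real solutions of (1.2) have to be excluded.

*Remark 3*

Write $A^j=H_j+\mathbf iK_j$ with Hermitian $H_j$ and $K_j$. If either matrix is definite, then the real or the imaginary part of $z^HA^jz$ vanishes nowhere on $S_n$. Hence GMRES($m$) is convergent for all $m\ge j$, which gives Theorem 2.2 of Reference [5].

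## 3. DISCUSSION OF THE RATE OF CONVERGENCE

Theorem 2.1 makes no statement about speed, but its proof in Reference [5] yields the factor $q_s$ as well. We now show that this information is not lost. We apply Elman's comparison to the best of the directions $Av_i,\dots,A^sv_i$, chosen anew in each cycle. Put

$$\mu(y)=\max_{1\le j\le s}\frac{|y^HA^jy|}{\|A^jy\|},\qquad \delta_s=\min_{y\in S_n}\mu(y) \tag{3.1}$$

The function $\mu$ is continuous on $S_n$ and takes values in $[0,1]$.

**Theorem 3.1.** *Let $A$ be non-singular and let $m\ge s$. The residuals of* GMRES($m$) *satisfy*

$$\|v_i\|\le(1-\delta_s^2)^{i/2}\|v_0\|\le q_s^{i/2}\|v_0\|,\qquad i=1,2,\dots \tag{3.2}$$

*If condition* (iii) *holds, then $q_s<1$.*

*Proof*

If $v_i=0$, then $v_{i+1}=0$. Otherwise put $y=v_i/\|v_i\|$ and choose $j$ attaining $\mu(y)$. Relations (2.1) and (2.3) give

$$\|v_{i+1}\|^2\le\big(1-\mu(y)^2\big)\|v_i\|^2\le(1-\delta_s^2)\|v_i\|^2$$

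Next, for every $y\in S_n$ and $j\le s$ we have $|y^HA^jy|^2\le\mu(y)^2\|A^j\|^2$. Summing over $j$ and minimizing over $y$ gives $1-q_s\le\delta_s^2$, and (3.2) follows. Under (iii), the sum minimized in (1.3) is continuous and positive on the compact set $S_n$, so $q_s<1$. ∎

The two constants can be far apart. Let $s=2$ and $A=\gamma\operatorname{diag}(1,1,-1)$ with $\gamma>0$. Since $A^2=\gamma^2I$, we have $\delta_2=1$, and (3.2) shows that one cycle solves the system. On the other hand, $z^HAz=0$ for $z=(1,0,1)^{\mathrm T}/\sqrt2$, so

$$q_2=1-\frac{\gamma^4}{\gamma^2+\gamma^4}=\frac1{1+\gamma^2}$$

which tends to 1 as $\gamma\to0$.

Let us compare the arguments. All of them use compactness and the fact that a vector can be shortened along a direction not orthogonal to it. The proof in Section 2 adds only the continuity of $v\mapsto\|v-tA^jv\|$ for fixed $t$ and $j$.

The route through (1.4) must instead treat the *optimal* residual norm as a function of the starting vector. It has to show that this function attains its maximum on $S_n$, for which upper semicontinuity would suffice, and then convert the maximum into geometric decay. The proof in Reference [5] and the proof of Theorem 3.1 need an explicit estimate for one cycle, a uniform bound for it on $S_n$, and the same conversion. These further steps serve to obtain a rate, and Theorem 2.1 does not require them.

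## 4. FURTHER OBSERVATIONS

Condition (iii) entered the proof in Section 2 only when we concluded that $z=0$. The argument therefore applies even when $\Psi_s(A)=q_s=1$, where the uniform bounds give no information. Part (b) below is well known [6, 9] and is included to show that (iii) cannot be weakened.

**Theorem 4.1.** *Let $A$ be non-singular.*

(a) *For $m\ge s$ and any initial data, every accumulation point of the residuals $v_i$ of* GMRES($m$) *solves (1.2).*

(b) GMRES($s$) *is convergent if and only if* (iii) *holds.*

*Proof*

(a) The norms $\|v_i\|$ decrease to their infimum. An accumulation point has this infimum as its norm, so it is a shortest vector in the closure of $\{v_0,v_1,\dots\}$. The proof of Theorem 2.1 shows, without using (iii), that such a vector solves (1.2).

(b) Sufficiency is Theorem 2.1. Conversely, let $z\in S_n$ solve (1.2), and take $b=z$ and $x^{(0)}=0$. For $u\in\mathcal K_s(A,z)$ we have $\|z-Au\|^2=1+\|Au\|^2$. The minimizer is $u=0$, and so $v_i=z$ for all $i$. ∎

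*Remark 1*

Theorems 2.1, 3.1 and 4.1(a) rely only on (2.1) for $j\le s$. They remain valid if the cycle length varies but is always at least $s$. They also remain valid if cycle $i$ minimizes the residual norm over any subspace of corrections containing $\mathcal K_s(A,v_i)$, as in the augmented methods considered in Reference [7].
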